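# GoSafeOnce: Single-Use Backups for Safe Global Exploration under Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing an unknown controller on hardware requires a way to abort. GoSafeOpt obtains one from the Markov property: a safe policy serves as a backup at every state it has visited. We ask how often such a backup can be trusted under process noise, when even a safe policy fails with a small probability $\varepsilon$. We determine the exact worst-case failure probability after $n$ safe rollouts and $m$ tests. It is governed by the product $nm\varepsilon$, so safety can break down after about $\varepsilon^{-1/2}$ experiments. We then propose GoSafeOnce, which stores at most one state per rollout and deletes it after one use. Its failure probability is at most $2n\varepsilon$, for any number of tests. At a given false alarm rate, this rule is minimax optimal among all boundary conditions, up to a universal constant. It yields model-free safe global exploration of stochastic systems with an explicit sample complexity.

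*Keywords:* Safe learning, Backup policies, Stochastic systems.

## 1. Introduction

Safe policy search can leave the safe region in which it starts if it monitors each experiment and intervenes in time. Sukhija et al. [1] showed that the backups needed for this come for free in a deterministic system, because a safe policy restarted from a state on its own trajectory remains safe. They suggest absorbing process noise into the observation model [1, App. A.1.1].

Under noise, however, a rollout may pass through a dangerous state and recover by luck. That state is stored, and every later experiment may rely on it. This paper quantifies the resulting risk and shows how to remove it.

### 1.1 Related Work

SafeOpt [2] explores locally. GoSafe [3] and GoSafeOpt [1] add global exploration, with guarantees for deterministic dynamics. Sample-based learning model predictive control [4, 5] also stores visited states, as approximations of reachable sets.

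For stochastic systems, shielding [6] and SOOPER [7] assess the backup at the current state through a known or learned model. Brogat-Motte et al. [8] expand a set of chance-constrained controls with kernel confidence bounds. We use no dynamics model, and we bound the probability of any violation during the whole learning process.

Other work learns from demonstrations when to stop a policy, using emergency stops [9], safe zones [10], or selective imitation [11]. To our knowledge, none of it bounds how repeated hand-overs amplify a rare failure. Our size parameter is a metric version of the safe-zone size in [10], whose algorithm also adds states sparingly.

Several of our tools are classical. The gap between a stopped martingale and its maximum underlies the prophet inequalities of [12]. Storing only uncovered points recalls condensed nearest neighbors [13] and internal diffusion-limited aggregation [14]. Restarting from extreme visited states is how multilevel splitting makes rare events likely, and products of uniform variables appear in its analysis [15]. A risk amplification by the inverse of an acceptance probability is familiar from quantilizers [16].

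### 1.2 Contributions

We find the exact worst-case risk of GoSafeOpt's backups (Theorem 1) and give a rule whose risk is linear in the number of rollouts (Theorem 2). We prove a matching lower bound for all boundary conditions (Theorem 3). Finally, we extend the optimality guarantee of [1] to stochastic systems, with a rate (Theorem 4). Table 1 summarizes the safety results.

| Backup rule | Worst-case probability of a violation |
|---|---|
| All visited states, reusable [1] | exactly $F(n,m,\varepsilon)$, see (3) |
| One state per rollout, single use (ours) | at most $2n\varepsilon$ |
| Best rule that ignores earlier tests | $\Theta(\min\{1,\,mM\varepsilon/\alpha\})$ |
| Best rule overall, attained by ours | $\Theta(\min\{1,\,(m+M)\varepsilon/\alpha\})$ |

*Table 1. Here $\alpha$ is the false alarm rate, and $M$ is a packing number of the region that the safe policy visits.*

## 2. Problem Setting

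We work in discrete time, with states in $\mathcal X\subseteq\mathbb R^s$ and a finite parameter set $\mathcal A$. Each $a\in\mathcal A$ induces an unknown Markov chain $X_0,X_1,\dots$ that ends after an almost surely finite number of steps. Its law from $X_0=x$ is $\mathbb P^a_x$. Every experiment starts at $x_0$ and has fresh noise.

A *violation* is a visit to a state with $\bar g(x)<0$, where $\bar g$ is unknown. Several constraints can be replaced by their minimum. The learner measures the states and their constraint values. The *margin* of a trajectory is $Y=\min_k\bar g(X_k)$. The goal is to maximize an expected objective $f(a)$ without a violation in any experiment.

### 2.1 Assumptions

**Assumption 1.** There is a known $L>0$ such that, for all $a,x,x',y$,
$$\mathbb P^a_x(Y<y)\le \mathbb P^a_{x'}\big(Y<y+L\|x-x'\|\big).$$

Without noise, this is the Lipschitz continuity in the state used in [1, App. A.1]. With noise, it holds whenever runs from $x$ and $x'$ can be coupled so that their margins differ by at most $L\|x-x'\|$. An example is a contraction with additive noise, a Lipschitz $\bar g$, and an end time independent of the state.

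**Assumption 2.** There is a known $\Xi$ with $\|X_{k+1}-X_k\|\le\Xi$ under every policy.

Fix $\varepsilon\in(0,1)$. We define the $\varepsilon$-quantile of the margin and the *risk* of a state by
$$g_\varepsilon(a)=\sup\{y:\mathbb P^a_{x_0}(Y<y)\le\varepsilon\},\qquad p(a,x)=\mathbb P^a_x\big(Y<g_\varepsilon(a)\big).$$
By left continuity, $p(a,x_0)\le\varepsilon$. The risk of other states is unknown to the learner.

The last assumption is needed only for Theorem 4.

**Assumption 3.** From $x_0$, the measured objective and margin of $a$ are $\sigma$-sub-Gaussian with means $f(a)$ and $g(a)$. The function $g$ is Lipschitz with a known constant $L_{\rm a}$. A nonempty set $S_0$ is known on which $g\ge\zeta:=\sigma\sqrt{2\ln(1/\varepsilon)}$.

## 3. Preliminaries

This section restates the boundary condition of [1] in our setting.

The learner holds a bound $l(b)\ge0$ for each policy $b$ that it considers safe. The bound is *valid* if $l(b)\le g_\varepsilon(b)$. Bounds may depend on the data and change between experiments. We write $\mathcal V$ for the event that all bounds ever held are valid.

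A *rollout* runs such a policy $b$ without monitoring. A *backup* is a stored pair $(b,x_s)$, where $x_s$ was visited in a rollout of $b$. It *covers* a state $x$ if
$$l(b)\ge L(\|x-x_s\|+\Xi).\tag{1}$$

A *trial* runs an arbitrary candidate policy for as long as the current state is covered. It is not started if $x_0$ is uncovered. At the first uncovered state $x$, it *hands over* for the rest of the experiment to a backup that maximizes
$$l(b)-L\|x-x_s\|.\tag{2}$$

GoSafeOpt stores every state of every rollout and keeps it indefinitely.

## 4. GoSafeOnce

### 4.1 The algorithm

We keep (1) and (2) and change only how backups are stored.

- **(R1)** Each rollout contributes at most one backup, chosen at a stopping time of that rollout.
- **(R2)** A backup is deleted when a trial hands over to it.

A backup may cover states in any number of trials. Only a hand-over consumes it.

#### 4.1.1 Restocking

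Fix a resolution $r>0$ and an integer $K\ge1$. Let $\mathcal B(b)$ be the set of states currently stored for $b$.

> **Algorithm 1: Restock($b$)**
> 1. Set a counter to $K$.
> 2. While the counter is positive, roll out $b$ and decrease the counter by 1. If the rollout visits a state farther than $r$ from every point of $\mathcal B(b)$, add the *first* such state to $\mathcal B(b)$ and increase the counter by $K$.

The *miss probability* $\mu(b)$ is the probability that a fresh rollout of $b$ leaves the closed $r$-neighborhood of $\mathcal B(b)$. The cost of making it small depends on the following quantity, which the algorithm need not know.

**Definition 1.** A policy has *$(r,\eta)$-size at most $M$* if there is a set $\mathcal C$ that its rollouts leave with probability at most $\eta$, and in which at most $M$ points can be at pairwise distances greater than $r$.

**Proposition 1.**

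(i) Conditionally on the past, a call of Restock($b$) ends with $K\mu(b)\ge1+y$ with probability at most $e^{-y}$, for every $y>0$. In particular, $\mathbb E\,\mu(b)\le2/K$.

(ii) Suppose there are at most $\nu$ calls, for at most $n_S$ policies of $(r,1/(2K))$-size at most $M$, and at most $m$ deletions. Then the calls use at most $2K(\nu+n_SM+m)$ rollouts in expectation.

#### 4.1.2 Local and Global Exploration

Given an accuracy $\gamma>0$ and thresholds $\theta,\kappa\in(0,1]$, set
$$n_0=\max\{1,\lceil\zeta^2/\gamma^2\rceil\},\qquad m_0=\Big\lceil\frac{\ln(1/\varepsilon)}{\kappa}\Big\rceil,\qquad K=\Big\lceil\frac{1+\ln(1/\varepsilon)}{\theta}\Big\rceil.$$

To *admit* $a$, we add it to the safe set $S$ with $l(a)=0$ and average $n_0$ rollouts to obtain $\hat f(a)$ and $\hat g(a)$. We then set $l(a)=\max\{0,\hat g(a)-\gamma-\zeta\}$ and call Restock($a$).

> **Algorithm 2: GoSafeOnce**
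> 1. Admit every $a\in S_0$.
> 2. *Local exploration.* While some $a\notin S$ and $b\in S$ satisfy $\hat g(b)-\gamma-L_{\rm a}\|a-b\|\ge\zeta$, admit $a$.
> 3. *Global exploration.* For each $a\notin S$, run $m_0$ trials. After a hand-over to $(b,x_s)$, delete that backup and call Restock($b$). If a trial ends without a hand-over and with $Y\ge2\zeta$, admit $a$ and go to step 2.
> 4. Return $\hat a\in\arg\max_{a\in S}\hat f(a)$.

### 4.2 Theoretical Results

All proofs are in Appendix A.

#### 4.2.1 Safety Guarantees

Let $U_1,\dots,U_n,V_1,\dots,V_m$ be independent and uniform on $[0,1]$. Define
$$F(n,m,\varepsilon)=\mathbb P\Big(\min_iU_i\cdot\min_jV_j\le\varepsilon\Big).\tag{3}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $n,m\ge1$. Any learner that performs at most $n$ rollouts and $m$ trials, in any adaptive order, satisfies
$$\mathbb P(\text{violation and }\mathcal V)\le F(n,m,\varepsilon).$$
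If all visited states are stored and kept, this bound is the exact supremum over systems, already for $s=1$.

The rescaled minima in (3) converge to independent exponential variables. Thus, if $n,m\to\infty$ and $nm\varepsilon\to c$,
$$F(n,m,\varepsilon)\to1-\int_0^\infty e^{-t-c/t}\,dt.$$
For $c=1$, the limit is about $0.72$. A policy that fails once in a million runs can therefore be an unreliable backup after a thousand rollouts and a thousand trials.

**Theorem 2.** Let Assumptions 1 and 2 hold. Any learner that follows (R1) and (R2), with $N$ rollouts and any number of trials, satisfies
$$\mathbb P(\text{violation and }\mathcal V)\le2\varepsilon\,\mathbb EN.$$
If each backup may instead be used $w$ times, the bound is $(1+w)\varepsilon\,\mathbb EN$.

The rollouts alone account for $\varepsilon\,\mathbb EN$. All of global exploration at most doubles this bound, in any state dimension.

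#### 4.2.2 Limits of Boundary Conditions

A monitor that always intervenes at once is safe but useless. We therefore require that a candidate which behaves exactly like the safe policy is usually left alone.

A *supervisor* receives a policy $b$ and $m$ black-box candidates. It runs each candidate once, in order, and may hand over to $b$ at any randomized stopping time. It may roll out $b$ any finite number of times before and between these trials. It can use all its observations and need not follow (1).

Consider all systems that satisfy Assumptions 1 and 2 with $L=\Xi=1$, and in which $g_\varepsilon(b)\ge2$ and $b$ has $(1,\alpha/6)$-size at most $M$.

**Definition 2.** A supervisor has *level $\alpha$* if, in every such system, each candidate with the same transition law as $b$ is interrupted with probability at most $\alpha$. It is *oblivious* if none of its decisions depends on what happened in earlier trials.

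Let $\mathcal R$ be the infimum, over supervisors of level $\alpha$, of the worst-case probability of a violation. Let $\mathcal R_{\rm obl}$ be the same infimum over oblivious supervisors.

**Theorem 3.** There is a universal $c_0>0$ with the following property. For all $\varepsilon\in(0,1)$, $\alpha\in(0,1/8]$, $m\ge1$, and $M\ge\max\{14,2\log_2(1/\alpha)\}$,
$$c_0\min\Big\{1,\frac{(m+M)\varepsilon}{\alpha}\Big\}\le\mathcal R\le\frac{24(m+M)\varepsilon}{\alpha},$$
$$c_0\min\Big\{1,\frac{mM\varepsilon}{\alpha}\Big\}\le\mathcal R_{\rm obl}\le\frac{24\,mM\varepsilon}{\alpha}.$$
Single-use backups, restocked before each trial, attain the first upper bound. The lower bounds hold in dimension $s\le\log_2M$ with the maximum norm, even if the transition law of $b$ is known.

The upper bounds hold for any $L,\Xi,r$ and any valid $l(b)\ge L(r+\Xi)$, with size measured at resolution $r$.

Theorem 3 has two consequences. First, no way of pruning the rollout data can replace (R2), since an optimal monitor must remember its earlier trials. Second, the dimension independence of [1] does not survive noise. At a fixed level $\alpha$, a single trial in dimension $s$ can force a risk of order $\min\{1,2^s\varepsilon\}$.

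#### 4.2.3 Optimality Guarantees

For $S\subseteq\mathcal A$, let $\mathcal X^{\rm s}(S)$ be the set of states $x$ with the following property. For some $b\in S$, a rollout of $b$ comes within distance
$$\rho(b)=\frac{g(b)-\zeta-2\gamma}{L}-\Xi-r$$
of $x$ with probability at least $\theta$.

**Definition 3.** The *discoverable set* $S^*$ is the smallest $S\supseteq S_0$ that contains every $a$ satisfying one of these conditions:

- (i) $g(b)-2\gamma-L_{\rm a}\|a-b\|\ge\zeta$ for some $b\in S$;
- (ii) $\mathbb P^a_{x_0}\big(Y\ge2\zeta\text{ and }X_k\in\mathcal X^{\rm s}(S)\text{ for all }k\big)\ge\kappa$.

Both conditions are monotone in $S$, so $S^*$ exists. Condition (ii) requires no connection in parameter space.

**Theorem 4.** Let Assumptions 1–3 hold, and let every policy have $(r,1/(2K))$-size at most $M$. Put $m=|\mathcal A|^2m_0$ and
$$\bar N=|\mathcal A|n_0+m+2K\big(|\mathcal A|(M+1)+2m\big).$$
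GoSafeOnce stops after at most $\bar N$ experiments in expectation. With probability at least $1-3\varepsilon\bar N$, no violation occurs and
$$f(\hat a)\ge\max_{a\in S^*}f(a)-2\gamma.$$

In particular, a safe global optimum is approximated whenever it is discoverable. Writing $\delta=3\varepsilon\bar N$, the required margin is $\zeta=\sigma\sqrt{2\ln(3\bar N/\delta)}$. Apart from the factor 3, a union bound asks the same of $\bar N$ plain rollouts.

Without noise, take $\sigma=0$ and $\theta=\kappa=1$. Condition (ii) then becomes the discoverability condition of [1, App. A.2.2], up to $r$ and $\gamma$. In that case $M$ is at most one plus the length of the longest trajectory divided by $r$, in any dimension.

### 4.3 Practical Modifications

**Storing whole rollouts.** For nearly deterministic systems, (R1) discards useful data. One can instead store all states of a rollout and delete them together when one is used. Theorem 2 then holds with $2+\ln(1/\varepsilon)$ in place of $2$.

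**Unbounded noise.** Assumption 2 is needed only for monitored steps. Suppose each such step exceeds $\Xi$ with conditional probability at most $\eta$. The bound of Theorem 2 then grows by at most $\eta$ times the expected number of monitored steps.

## 5. Evaluation

We compare the two rules analytically on a scalar system.

Let $\psi(d)=d^2/(2\sigma^2)$, so that $e^{-\psi(\zeta)}=\varepsilon$, and let $\zeta/\Xi$ be an integer. The states are $x=\zeta-d$ with *depth* $d\in\Xi\mathbb N_0$. Set $x_0=\zeta$ and $\bar g(x)=x$.

From depth $d$, the safe policy $b$ moves to depth $d+\Xi$ with probability $e^{\psi(d)-\psi(d+\Xi)}$ and otherwise ends. The final depth $Z$ of a rollout therefore has the Gaussian tail $\mathbb P(Z\ge d)=e^{-\psi(d)}$. Each candidate moves down deterministically and ends once $x<0$.

Appendix A.1 verifies Assumption 1 with $L=1$. It also shows that, if all states are stored and kept, $n$ rollouts followed by $m$ trials satisfy
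$$\mathbb P(\text{violation})\ge F\big(n,m,e^{-\psi(\zeta+\Xi)}\big).\tag{4}$$
This holds for every $l(b)\ge\Xi$, that is, for every bound that lets a trial start. More conservative confidence intervals therefore cannot repair the problem.

Now take $n=m$, $\zeta=\sigma\sqrt{c\ln n}$ with $2<c<4$, and $\Xi$ sufficiently small. Then $\varepsilon=n^{-c/2}$. As $n\to\infty$, all rollouts are safe with probability tending to one, yet the right side of (4) also tends to one.

For single-use backups, pick $2<c'<c$. The bound $l(b)=\sigma(\sqrt c-\sqrt{c'})\sqrt{\ln n}$ is valid at quantile level $n^{-c'/2}$. Theorem 2 then gives a violation probability of at most $2n^{1-c'/2}\to0$.

## 6. Conclusion

Under process noise, a state visited by a safe policy remains a reliable backup if it is chosen without hindsight and used once. Unrestricted reuse turns an additive risk into a multiplicative one. Our lower bound covers supervisors that try each candidate once and hand over at most once per trial. Whether repeated probing of the same candidate reduces the dependence on $M$ remains open, and we have not tested the method on hardware.

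## References

[1] B. Sukhija, M. Turchetta, D. Lindner, A. Krause, S. Trimpe, D. Baumann, GoSafeOpt: Scalable safe exploration for global optimization of dynamical systems, arXiv:2201.09562.

[2] Y. Sui, A. Gotovos, J. Burdick, A. Krause, Safe exploration for optimization with Gaussian processes, ICML, 2015.

[3] D. Baumann, A. Marco, M. Turchetta, S. Trimpe, GoSafe: Globally optimal safe robot learning, ICRA, 2021.

[4] U. Rosolia, F. Borrelli, Sample-based learning model predictive control for linear uncertain systems, arXiv:1904.06432.

[5] B. Thananjeyan et al., ABC-LMPC: Safe sample-based learning MPC for stochastic nonlinear dynamical systems with adjustable boundary conditions, arXiv:2003.01410.

[6] S. Li, O. Bastani, Robust model predictive shielding for safe reinforcement learning with stochastic dynamics, arXiv:1910.10885.

[7] M. Wendl, Y. As, M. Prajapat, A. Pollak, S. Coros, A. Krause, Safe exploration via policy priors, arXiv:2601.19612.

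[8] L. Brogat-Motte, A. Rudi, R. Bonalli, Safely learning controlled stochastic dynamics, arXiv:2506.02754.

[9] S. Ainsworth, M. Barnes, S. Srinivasa, Mo' states mo' problems: Emergency stop mechanisms from observation, arXiv:1912.01649.

[10] L. Cohen, Y. Mansour, M. Moshkovitz, Finding safe zones of Markov decision processes policies, arXiv:2202.11593.

[11] S. Goel, J. Pei, J. Wang, Learning when to stop: Selective imitation learning under arbitrary dynamics shift, arXiv:2605.09183.

[12] T. Hill, R. Kertz, Stop rule inequalities for uniformly bounded sequences of random variables, Trans. Amer. Math. Soc. 278 (1983).

[13] P. Hart, The condensed nearest neighbor rule, IEEE Trans. Inf. Theory 14 (1968).

[14] G. Lawler, M. Bramson, D. Griffeath, Internal diffusion limited aggregation, Ann. Probab. 20 (1992).

[15] A. Guyader, N. Hengartner, E. Matzner-Løber, Simulation and estimation of extreme quantiles and extreme probabilities, Appl. Math. Optim. 64 (2011).

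[16] J. Taylor, Quantilizers: A safer alternative to maximizers for limited optimization, AAAI Workshop on AI, Ethics, and Society, 2016.

## Appendix A. Proofs of Theoretical Results

### A.1 Safety Guarantees

We first describe how risk evolves along a rollout. We set $p(b,X_k)=0$ after the rollout has ended and for $k=\infty$.

**Lemma 1.** Consider a rollout of $b$, conditionally on the past, and let $R=\max_kp(b,X_k)$.

(i) $\mathbb E\,p(b,X_\tau)\le\varepsilon$ for every stopping time $\tau$.

(ii) $\mathbb P(R\ge\lambda)\le\varepsilon/\lambda$ for every $\lambda>0$.

(iii) Almost surely, $R=1$ implies $Y<g_\varepsilon(b)$.

*Proof.* By the strong Markov property, $p(b,X_\tau)$ is the conditional probability that $\bar g(X_k)<g_\varepsilon(b)$ for some $k\ge\tau$. This event implies $Y<g_\varepsilon(b)$, which has probability at most $\varepsilon$. This proves (i). For (ii) and (iii), let $\tau$ be the first time at which the risk is at least $\lambda$, or equal to $1$, respectively. ∎

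Next, we relate violations in a trial to the risk of stored states.

**Lemma 2.** Consider a trial that starts with valid bounds.

(i) If a violation occurs at or before the hand-over, or in a trial without one, then some stored backup has risk $1$.

(ii) Conditionally on the past, a hand-over to $(b,x_s)$ is followed by a violation with probability at most $p(b,x_s)$.

*Proof.* Every state $x$ up to and including the hand-over state is covered or lies within $\Xi$ of a covered state. By (1), a maximizer $(b,x_s)$ of (2) at $x$ therefore satisfies $L\|x-x_s\|\le l(b)\le g_\varepsilon(b)$. Assumption 1 gives
$$\mathbb P^b_x(Y<0)\le\mathbb P^b_{x_s}\big(Y<L\|x-x_s\|\big)\le p(b,x_s).$$
This is (ii). If $\bar g(x)<0$, the left side equals $1$, which gives (i). ∎

**Proof of Theorem 1.** *Upper bound.* Suppose $W\in[0,1]$ satisfies $\mathbb P(W\le t\mid\text{past})\le t$ for all $t\in[0,1]$. With extra randomness, there is then a uniform variable $U\le W$ independent of the past. Indeed, take
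$$U=\Phi(W-)+\xi\big(\Phi(W)-\Phi(W-)\big),$$
where $\Phi$ is the conditional distribution function of $W$ and $\xi$ is an independent uniform variable.

We apply this twice.

- For rollout $i$, with maximal risk $R_i$, take $W=\min\{1,\varepsilon/R_i\}$. Lemma 1(ii) yields $U_i$ with $U_iR_i\le\varepsilon$.
- For hand-over $j$, let $W$ be the risk of the chosen backup if the bounds are valid and a violation follows. Otherwise let $W=1$. Lemma 2(ii) yields $V_j\le W$.

At the end, supply any unused labels with fresh uniform variables. Each variable is independent of everything before it, including the choice of its label. Assign to each label a bounded positive function of integral one. The running product of these functions, evaluated at the variables in order of generation, is a martingale with mean one. Hence the $n+m$ variables are independent.

On $\mathcal V$, a violation in a rollout, or one as in Lemma 2(i), forces some $R_i=1$ and thus $U_i\le\varepsilon$. A violation after hand-over $j$ to a backup from rollout $i$ forces $V_j\le R_i$ and thus $U_iV_j\le\varepsilon$. In both cases, the event in (3) occurs.

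GoSafeOpt also stores the states of completed trials. Applying Lemma 1(ii) to the monitored part of each trial covers this, with $n+m$ in place of $n$.

*Lower bound.* Consider the system of Section 5. For $t\in\Xi\mathbb Z$, the probability that $b$ reaches depth at least $t$ from depth $d$ is $Q(d,t)=e^{\psi(d)-\psi(t)}$ if $t>d$, and $Q(d,t)=1$ otherwise.

Assumption 1 with $L=1$ asks that $Q(d,t)\le Q(d',t-|d-d'|)$. For $d\le d'$, this follows from monotonicity. For $d>d'$, it follows from convexity of $\psi$. A candidate has the deterministic margin $\min\{x,-\Xi\}$, which is 1-Lipschitz. The bound $l(b)=\Xi$ is valid because $\mathbb P^b_{x_0}(Y<\Xi)=\mathbb P(Z\ge\zeta)=\varepsilon$.

Represent the final depths as $Z_i=\max\{d\in\Xi\mathbb N_0:e^{-\psi(d)}\ge U_i\}$, and put $Z^*=\max_iZ_i$. Then $e^{-\psi(Z^*+\Xi)}<\min_iU_i$. For $l(b)\ge\Xi$, all depths up to $Z^*$ are covered, so no trial hands over before depth $Z^*+\Xi$. Given the rollouts, the trials thus violate the constraint independently, each with probability at least
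$$Q(Z^*+\Xi,\zeta+\Xi)\ge\min\Big\{1,\frac{e^{-\psi(\zeta+\Xi)}}{\min_iU_i}\Big\}.$$
This proves (4). Let $\Xi\to0$ and use the continuity of $F$ in its last argument. ∎

**Proof of Theorem 2.** Let $p_i$ be the risk of the backup from rollout $i$, with $p_i=0$ if there is none. Whether rollout $i$ takes place is decided before it starts. Hence (R1) and Lemma 1(i) give $\mathbb E\sum_ip_i\le\varepsilon\,\mathbb EN$.

With probability at least $1-\varepsilon\,\mathbb EN$, no rollout has a margin below the $\varepsilon$-quantile of its policy. On this event and $\mathcal V$, all rollouts are safe, and by Lemma 1(iii) no backup has risk $1$. By Lemma 2(i), a violation can then occur only after a hand-over.

By Lemma 2(ii), the expected number of hand-overs with valid bounds that end in a violation is at most the expected sum of the risks of the backups used. Each backup appears in this sum at most $w$ times. The sum is therefore at most $w\sum_ip_i$, however the learner selects backups. Adding the two contributions gives $(1+w)\varepsilon\,\mathbb EN$. ∎

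The same proof covers Section 4.3. For whole rollouts, replace $p_i$ by $R_i$, whose conditional mean is at most $\int_0^1\min\{1,\varepsilon/\lambda\}\,d\lambda=\varepsilon(1+\ln(1/\varepsilon))$. For unbounded noise, count violations only until the first monitored step longer than $\Xi$.

### A.2 Restocking

**Proof of Proposition 1.** We start with (ii), which also shows that the calls terminate.

The points of each $\mathcal B(b)$ are at pairwise distances greater than $r$. Hence at most $M$ of them lie in the set $\mathcal C$ of Definition 1 at any time. Counting deleted points too, at most $n_SM+m$ insertions fall in these sets. Every other insertion comes from a rollout that leaves its set.

Let $N'$ be the total number of rollouts in all calls. Let $O_t$ count those among the first $N'\wedge t$ that leave their set. The counter is never negative, so
$$N'\wedge t\le K(\nu+n_SM+m+O_t).$$
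Since $\mathbb EO_t\le\mathbb E[N'\wedge t]/(2K)$, rearranging and letting $t\to\infty$ proves (ii).

For (i), let $I_t$ be the number of insertions and $\mu_t$ the miss probability after $t$ rollouts of one call. The sequence $\mu_t$ is nonincreasing, and the call ends at a time $T$ with $T=K(I_T+1)$. Put $\lambda=e^{-y}$ and
$$W_t=\lambda^{I_t}\exp\Big((1-\lambda)\sum_{i=0}^{t-1}\mu_i\Big).$$
Rollout $t+1$ inserts a state with conditional probability $\mu_t$, and $1-(1-\lambda)\mu_t\le e^{-(1-\lambda)\mu_t}$. Thus $W$ is a nonnegative supermartingale with $W_0=1$. Moreover,
$$W_T\ge\lambda^{-1}\big(\lambda e^{(1-\lambda)K\mu_T}\big)^{I_T+1}.$$
If $K\mu_T\ge1+y$, the term in parentheses is at least $1$, because $(1-e^{-y})(1+y)\ge y$. Then $W_T\ge e^y$, which has probability at most $e^{-y}$. Integrating over $y$ gives $\mathbb E[K\mu_T]\le2$. ∎

### A.3 Limits of Boundary Conditions

**Upper bounds in Theorem 3.** Take $r=1$, $l(b)=2$, and $K=\lceil2/\alpha\rceil\le3/\alpha$. By (1), the $r$-neighborhood of $\mathcal B(b)$ is covered. A copy of $b$ is therefore interrupted with probability at most $\mathbb E\mu(b)\le\alpha$, provided the stock comes directly from a call of Restock.

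Restock before each trial and follow (R2). Proposition 1 gives $\mathbb EN\le2K(2m+M)$, and Theorem 2 gives the bound $24(m+M)\varepsilon/\alpha$.

For an oblivious supervisor, restock once and never delete. Then $\mathbb EN\le2K(M+1)$, and Theorem 2 with $w=m$ gives $24mM\varepsilon/\alpha$. ∎

For the lower bounds, we hide a hazard at the end of one branch of a tree.

**The state space.** Let $u=\lfloor\log_2(1/(4\alpha))\rfloor\ge1$, so that $4\alpha\le2^{-u}<8\alpha$. Let $D\ge0$ be an integer with $2^D\le M/14$, and put
$$H=\max\{\lceil\log_2(1/\varepsilon)\rceil,\;u+D+1\}.$$
The states form a tree with root $x_0$ and leaves at depth $H+2$. Vertices at depths $u,\dots,u+D-1$ have two children, and all other internal vertices have one. We call the $2^D$ vertices at depth $u+D$ *gates*.

The graph distance $d$ embeds isometrically in $\mathbb R^{D+1}$ with the maximum norm. One coordinate is the depth. For $1\le i\le D$, coordinate $i$ is $\pm(\operatorname{depth}(x)-u-i+1)_+$, where the sign records the child taken at depth $u+i-1$. Each coordinate is 1-Lipschitz. The depth realizes the distance between a vertex and its descendants, and coordinate $i$ realizes it for vertices whose paths split at depth $u+i-1$.

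**The constraints.** The *flat* system has $\bar g\equiv2$. For a gate $J$, let $z_J$ be its descendant at depth $H$. *System $J$* has $\bar g=1,0,-1$ at $z_J$, its child, and its grandchild, respectively, and $\bar g=2$ elsewhere.

**The safe policy.** Give each vertex three slots and fill them with its neighbors, leaving the rest empty. Policy $b$ picks a slot uniformly and moves there if it is filled. If the slot is empty, $b$ stays or ends the experiment, each with probability $1/2$.

**Lemma 3.** Under $b$, vertex $x'$ is reached from $x$ with probability $2^{-d(x,x')}$. The policy $b$ meets the conditions of Section 4.2.2 in the flat system and in every system $J$. A rollout reaches a gate with probability $\beta\ge2\alpha$.

*Proof.* Put $\phi=2^{-d(\cdot,x')}$. At $x\ne x'$, one slot doubles $\phi$, and each of the other two halves it in expectation. Thus $\phi$ is harmonic away from $x'$. The chain ends almost surely, so $\phi$ is the hitting probability.

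In the flat system, Assumption 1 and $g_\varepsilon(b)\ge2$ are immediate. In system $J$, we have $\mathbb P^b_{x_0}(Y<2)=2^{-H}\le\varepsilon$. Each set $A_y=\{\bar g<y\}$ is empty, the whole tree, or a final segment of a branch. Hence $\mathbb P^b_x(Y<y)=2^{-d(x,A_y)}$. Since $\bar g$ is 1-Lipschitz, for $t=d(x,x')$ and $A_y\ne\emptyset$ we have
$$d(x',A_{y+t})\le\big(d(x',A_y)-t\big)_+\le d(x,A_y).$$
This is Assumption 1.

There are at most $u+7\cdot2^D\le M$ vertices of depth at most $u+D+5$. A rollout leaves them with probability at most $2^D2^{-(u+D+6)}<\alpha/6$. This gives the size bound.

Finally, a rollout reaches depth $u$ with probability $2^{-u}$. At depths $u,\dots,u+D-1$, its depth increases with probability $2/3$ and otherwise decreases. It therefore reaches a gate before returning to depth $u-1$ with probability at least $1/2$. Thus $\beta\ge2^{-u-1}\ge2\alpha$. ∎

**The candidates.** Let $h_J(x)$ be the probability under $b$ that a gate is reached from $x$ and that the first one is $J$. At depths below $u+D$, the candidate $a_J$ has transition probabilities $P_b(x,x')h_J(x')/h_J(x)$. At all other vertices it steps toward the leaf descending from $J$, where it ends.

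This policy reaches that leaf from every state. Its margin is therefore constant, and Assumption 1 holds. Up to its first gate, $a_J$ is distributed as $b$ conditioned on that gate being $J$. By symmetry, for uniformly random $J$, it is distributed up to that time as $b$ conditioned on reaching a gate.

**Lower bounds in Theorem 3.** Choose $J$ uniformly and let every candidate be $a_J$. We analyze the first $m'$ trials in three cases:

- (a) any supervisor, with $D=0$ and $m'=m$;
- (b) any supervisor, with $D=\lfloor\log_2(M/14)\rfloor$ and $m'=1$;
- (c) an oblivious supervisor, with $D$ as in (b) and $m'=m$.

First consider the flat system. For $j\le m'$, let $G_j$ be the event that trial $j$ arrives at a gate without an earlier hand-over. In all three cases, the stopping rule that the supervisor brings to trial $j$ is independent of $J$.

If candidate $j$ were a copy of $b$, the level condition would give $G_j$ probability at least $\beta-\alpha$. Conditioning on reaching a gate therefore gives, for our candidates,
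$$\mathbb P(G_j)\ge\frac{\beta-\alpha}{\beta}\ge\frac12.$$

From gate $J$, the candidate heads straight for $z_J$. Wherever the supervisor hands over, Lemma 3 shows that $z_J$ is reached with conditional probability at least
$$q=2^{u+D-H}\ge\min\Big\{\frac12,\;\frac{2^D\varepsilon}{16\alpha}\Big\}.$$

Let $E$ be the event that some experiment visits $z_J$, and $E_j$ the event that this happens before trial $j$. Splitting by the trial of the first visit,
$$\mathbb P(E)\ge q\sum_{j\le m'}\mathbb P(G_j\setminus E_j)\ge m'q\Big(\frac12-\mathbb P(E)\Big).$$
Hence $\mathbb P(E)\ge\frac14\min\{1,m'q\}$.

System $J$ and the flat system produce the same observations until $z_J$ is first visited. The bound on $\mathbb P(E)$ thus also holds in system $J$, on average over $J$. From $z_J$, a violation follows with probability at least $1/4$, wherever the hand-over occurs. Some system $J$ therefore has violation probability at least $\frac1{16}\min\{1,m'q\}$.

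In cases (b) and (c), $2^D>M/28$. Case (c) gives the lower bound on $\mathcal R_{\rm obl}$. The larger of the bounds from (a) and (b) gives the lower bound on $\mathcal R$. ∎

### A.4 Optimality Guarantees

**Proof of Theorem 4.** Every pass through step 3 except the last admits a policy. There are thus at most $|\mathcal A|$ passes, $m$ trials, and $|\mathcal A|+m$ calls of Restock. Proposition 1(ii) bounds the expected number of experiments by $\bar N$.

We exclude three events.

1. Some estimate $\hat f(a)$ or $\hat g(a)$ errs by more than $\gamma$. By the choice of $n_0$, this has probability at most $4|\mathcal A|\varepsilon$.
2. Some trial of a candidate $a$ ends without a hand-over and with $Y>g(a)+\zeta$. Coupling each trial with an unmonitored run of $a$ bounds this probability by $m\varepsilon$.
3. Some call of Restock($b$) ends with $\mu(b)\ge\theta$. By Proposition 1(i), this has probability at most $(|\mathcal A|+m)\varepsilon$.

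*Safety.* Outside the first two events, every admitted policy has $g(a)\ge\zeta$. This holds by Assumption 3 in step 1, by Lipschitz continuity in step 2, and because $g(a)\ge Y-\zeta$ in step 3. The sub-Gaussian tail bound then gives $0\le l(a)\le g(a)-\zeta\le g_\varepsilon(a)$, so $\mathcal V$ holds. By Theorem 2, a violation together with $\mathcal V$ has probability at most $2\varepsilon\bar N$.

*Coverage.* Suppose a trial starts before any excluded event has occurred. Let $x\in\mathcal X^{\rm s}(S)$, with $b$ as in the definition of that set. Since $\mu(b)<\theta$, with positive probability a rollout of $b$ both comes within $\rho(b)$ of $x$ and stays within $r$ of $\mathcal B(b)$. Hence some $x_s\in\mathcal B(b)$ has $\|x-x_s\|\le\rho(b)+r$. As $l(b)\ge g(b)-2\gamma-\zeta$, this backup covers $x$.

*Discovery.* Consider a block of trials whose candidate satisfies Definition 3(ii) for the current $S$. By coverage, each trial that starts before an excluded event admits the candidate with conditional probability at least $\kappa$. The probability that all $m_0$ trials start in this way and fail is at most $(1-\kappa)^{m_0}\le\varepsilon$. There are at most $|\mathcal A|^2\le m$ blocks, and we exclude these failures too.

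The total excluded probability, including violations, is at most
$$(5|\mathcal A|+3m+2\bar N)\,\varepsilon\le3\varepsilon\bar N.$$

On the remaining event, the final $S$ is closed under Definition 3(i), because step 2 has terminated with accurate estimates. It is closed under Definition 3(ii), because the last pass admitted nothing. Thus $S^*\subseteq S$, and every $a\in S^*$ satisfies
$$f(\hat a)\ge\hat f(\hat a)-\gamma\ge\hat f(a)-\gamma\ge f(a)-2\gamma.\qquad∎$$
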